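# A SHORT PROOF OF ADAPTIVITY IN THE ESTIMATION OF A CHANGE POINT

Claude

*Autonomous unpublished manuscript*

Let $n$ independent observations change their distribution from a continuous $F_0$ to $F_{\eta_n}$, where $\{F_\eta\}$ is an unknown regular family with positive information, $\eta_n\to0$ and $n\eta_n^2\to\infty$. The change is known to within $O(\eta_n^{-2})$ observations. Ritov (1990) based an adaptive estimator on a uniform approximation of the log-likelihood by a histogram version. We give a short proof of this approximation using the Hellinger distance. The published statement needs a correction: on the windows it allows, it holds if and only if the window length times the discretization error tends to zero, and this condition can fail. No such condition is needed for the adaptive Pitman estimator to be asymptotically equivalent to the one that uses the true distributions.

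*Key words and phrases.* Adaptive estimation, change point, Hellinger distance.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent real observations. The first $[n\theta_n]$ have distribution $F_0$ and the others have distribution $F_{\eta_n}$, where $[\,\cdot\,]$ is the integer part. We wish to estimate $\theta_n$ without knowing the family $\mathcal F=\{F_\eta\}$ or the small number $\eta_n$.

Nonparametric estimators of a change point were studied by Carlstein (1988), Dümbgen (1991) and Ben Hariz, Wylie and Zhang (2007). Estimated likelihood ratios are used for sequential detection by Evans and G'Sell (2020) and for confidence sets by Hore and Ramdas (2026). Our subject is the main result of Ritov (1990), his Proposition 1. It compares the log-likelihood $L_n(\tau)$ of a local parameter with an estimate $\hat L_n(\tau)$ built on $k_n$ cells, and asserts that

$$
\sup_{|\tau|<M_n}|\hat L_n(\tau)-L_n(\tau)|\to_p0 \tag{1}
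$$

whenever $M_nk_n^{-\alpha/(4-2\alpha)}\to0$. Here $\alpha\in(0,2)$ is a tuning constant. The original proof, the only one we know of, expands the error in each summand and bounds its first two moments under both distributions.

We avoid these calculations by observing that the error is itself a log-likelihood ratio. If $w$ estimates $dF_{\eta_n}/dF_0$, the error compares the measure $wF_0$ with $F_{\eta_n}$ after the change, and $w^{-1}F_{\eta_n}$ with $F_0$ before it. It is then enough to bound one Hellinger distance and two total masses. This takes the two displays (6) and (7).

The argument also shows that (1) is false in the stated generality. We prove it in exactly those cases of Ritov's range in which it is true. The comparison with the discretized likelihood, which occupies all but the first step of his proof, is obtained on the entire range.

The estimator, the discretized likelihood, the conditional use of Kolmogorov's inequality and the centering in (7) come from Ritov (1990). Working with square roots of likelihood ratios is Le Cam's device [see Le Cam (1986) and Oosterhoff and van Zwet (1979)]. The distance and the mass play the parts of the consistency and bias conditions of adaptive estimation [cf. Bickel (1982) and Schick (1986)].

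Section 2 contains the assumptions and a maximal inequality. The approximation is proved in Section 3, which ends with a counterexample to the uncorrected statement. Section 4 treats the estimators.

## 2. The likelihood process.

Let $F_\eta$, $|\eta|<1$, have density $s_\eta^2$, $s_\eta\ge0$, with respect to a $\sigma$-finite measure $\mu$.

ASSUMPTION 1. The map $\eta\mapsto s_\eta\in L_2(\mu)$ has a derivative $\dot s_0\ne0$ at $0$, and $F_0$ is continuous.

ASSUMPTION 2. $\eta_n\to0$ and $n\eta_n^2\to\infty$.

ASSUMPTION 3. $\theta_n=\theta_0+\tau_n/(n\eta_n^2)$ with $\tau_n$ bounded, where $\varepsilon>0$ and $\theta_0\in(2\varepsilon,1-2\varepsilon)$ are known.

Ritov assumes continuous differentiability. He uses $\dot s_0\ne0$ and the continuity of $F_0$ tacitly, in his lower bound on $\|F_\eta-F_0\|_\infty$ and in his treatment of sample quantiles. Atoms are discussed in Section 4.

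By passing to subsequences and reversing the parameter, we may take $\eta_n>0$. Write $F=F_0$ and $G=F_{\eta_n}$, with densities $f$ and $g$. Let $J_n(\tau)$ be the set of integers in the interval, open on the left and closed on the right, with endpoints $[n\theta_0]$ and $[n\theta_0+\tau\eta_n^{-2}]$. The log-likelihood of $\theta=\theta_0+\tau/(n\eta_n^2)$ is

$$
L_n(\tau)=-\operatorname{sgn}(\tau)\sum_{i\in J_n(\tau)}\log\frac gf(X_i).
$$

For finite measures $R$ and $P$, let $dR/dP$ be the ratio of their densities. Let $H(R,P)$ be the $L_2$ distance between the square roots of the densities. The measure with density $b$ with respect to $P$ is written $bP$.

On $\{s_0=0\}$ the quotient $(s_\eta-s_0)/\eta$ has the sign of $\eta$, so $\dot s_0=0$ a.e. there. Thus $\dot s_0=hs_0$ for a nonzero $h\in L_2(F)$, and $(g-f)/\eta_n\to2hf\neq0$ in $L_1(\mu)$. Hence there are constants $c,C>0$ such that, for large $n$,

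$$
c\eta_n\le\|G-F\|_\infty\le H(G,F)\le C\eta_n. \tag{2}
$$

Now let $P$ be a probability measure, $R$ a finite measure and $X\sim P$. The variable $Y=(dR/dP)^{1/2}(X)-1$ satisfies

$$
EY^2\le H^2(R,P),\qquad 2EY=R(\mathbb R)-1-H^2(R,P). \tag{3}
$$

Both moments are therefore bounded in absolute value by

$$
D(R,P)=H^2(R,P)+|R(\mathbb R)-1|.
$$

LEMMA 1. *If $X_1,\dots,X_N$ are independent with law $P$ and $0<t\le1/4$, then*

$$
\Pr\Big\{\max_{l\le N}\Big|\sum_{i\le l}\log\frac{dR}{dP}(X_i)\Big|>6t\Big\}\le\frac{2N\,D(R,P)}{t^2}.
$$

PROOF. We may assume $ND\le t$. By the inequalities of Kolmogorov and Markov, outside an event of probability at most $2ND/t^2$,

$$
\max_l\Big|\sum_{i\le l}(Y_i-EY_i)\Big|\le t\qquad\text{and}\qquad\sum_iY_i^2\le t.
$$

Also $\sum_i|EY_i|\le t$. The summands in the lemma are $2\log(1+Y_i)$, and $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$. $\square$

## 3. Unknown distributions.

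We recall Ritov's construction. The *training samples* are the first $m=[n(\theta_0-\varepsilon)]$ and the last $m'=[n(1-\theta_0-\varepsilon)]$ observations. For large $n$ they come from $F$ and $G$, respectively. They are disjoint from $J_n(\tau)$ for $|\tau|\le\varepsilon n\eta_n^2$. Let $\mathbb F_{n0}$ and $\mathbb F_{n1}$ be their empirical distribution functions, fix $0<\alpha<2$, and put

$$
\Delta_n=\|\mathbb F_{n1}-\mathbb F_{n0}\|_\infty,\qquad k_n=\big[\min(n^{1/2}\Delta_n,\Delta_n^{-1})^{2-\alpha}\big].
$$

The manner of rounding will not matter.

For an integer $k$, cut the line into right-closed cells $C_1,\dots,C_k$ at the points $\inf\{x:\mathbb F_{n0}(x)>j/k\}$, $0<j<k$. Set

$$
p_j=F(C_j),\qquad q_j=G(C_j),\qquad \hat q_j=\mathbb F_{n1}(C_j).
$$

With $k=k_n$, let $w$ and $\bar w$ be the step functions whose values on $C_j$ are

$$
w_j=k\hat q_j,\qquad \bar w_j=q_j/p_j.
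$$

Define $\hat L_n$ and $\bar L_n$ as $L_n$, with $w$ and $\bar w$ in place of $g/f$. As a function of $\theta$, $\hat L_n$ involves no unknown quantity. Lemma 2 will show that these definitions make sense with probability tending to 1. The error of discretization is

$$
A_n=\eta_n^{-2}H^2(\bar G,G),\qquad \bar G=\bar wF.
$$

Put $r_n=\min(n^{1/2}\eta_n,\eta_n^{-1})\to\infty$ and $\delta_n=r_n^{-\alpha/2}$. Since $\Delta_n=\|G-F\|_\infty+O_p(n^{-1/2})$, (2) gives a constant $B$ such that, with probability tending to 1, $k_n$ belongs to the set $\mathcal K_n$ of integers between $r_n^{2-\alpha}/B$ and $Br_n^{2-\alpha}$. Ritov's condition on $M_n$ thus reads $M_n\delta_n\to0$. Uniformly in $k\in\mathcal K_n$,

$$
k/n=O(\eta_n^2\delta_n^2),\qquad k\eta_n^2\to0,\qquad k^2/n\to0. \tag{4}
$$

If $b$ takes a constant value $b_j\ge0$ on each $C_j$, the triangle inequality in $L_2(C_j,\mu)$ gives

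$$
H^2(bF,\bar G)=\sum_j\big(\sqrt{b_jp_j}-\sqrt{q_j}\big)^2\le H^2(bF,G). \tag{5}
$$

Write $|\cdot|$ for the Euclidean norm and $u=(1/k,\dots,1/k)$. For nonrandom $k_n$, the next lemma would need only a computation of means. The variances allow $k_n$ to depend on the data.

LEMMA 2. *Under Assumptions 1–3,*

$$
\max_{k\in\mathcal K_n}\big(|p-u|+|\hat q-q|\big)=O_p(n^{-1/2}),
$$

*and $kp_j$, $kq_j$, $k\hat q_j$ tend to 1 in probability, uniformly in $j\le k$ and $k\in\mathcal K_n$.*

PROOF. We have $\sum_{k\in\mathcal K_n}1/k=O(1)$. By Chebyshev's inequality and a union bound, variables $T_k$ with means $O(n)$ and variances $O(n^2/k)$ therefore satisfy $\max_{\mathcal K_n}|T_k|=O_p(n)$. We use this twice.

Since $F$ is continuous, the $p_j$ are sums of uniform spacings. Represent the spacings as $m+1$ independent standard exponentials divided by their sum $\Gamma$. Then $p_j=\Gamma_j/\Gamma$, where for each $k$ the $\Gamma_j$ are independent gamma variables with shapes $m_j$, $|m_j-m/k|\le1$. The variable $T_k=\sum_j(\Gamma_j-m_j)^2$ has mean $m+1$ and variance $\sum_j(2m_j^2+6m_j)=O(n^2/k)$. As $\Gamma/k$ is the average of the $\Gamma_j$,

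$$
\Gamma^2|p-u|^2\le\sum_j(\Gamma_j-m/k)^2\le2T_k+2k.
$$

Since $\Gamma/m\to_p1$, this bounds $|p-u|$. By (4), $kp_j\to_p1$ uniformly. The same holds for $kq_j$, because (5) with $b=1$ gives $|\sqrt{q_j}-\sqrt{p_j}|\le C\eta_n$.

Now condition on a first training sample for which $q_j\le2/k$ for all $j$ and $k$. Let $\xi_i\in\mathbb R^k$ be the centered vectors of cell indicators of the second sample. Since $|\xi_i|^2\le2$,

$$
m'^2|\hat q-q|^2\le2m'+2\sum_{i<l}\xi_i\cdot\xi_l.
$$

The terms of the last sum are centered and uncorrelated. Each has variance at most $4/k$, because $E(\xi_1\cdot v)^2\le\sum_jq_jv_j^2\le2|v|^2/k$ for fixed $v$. Taking this sum as $T_k$ bounds $|\hat q-q|$, and (4) gives $k\hat q_j\to_p1$ uniformly. $\square$

PROPOSITION 1. *Let Assumptions 1–3 hold, and let the constants $M_n\ge1$ satisfy $M_nk_n^{-\alpha/(4-2\alpha)}\to_p0$. Then:*

(i) *$A_n\to_p0$.*

(ii) *The approximation (1) holds if and only if $M_nA_n\to_p0$.*

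(iii) *In every case, $\sup_{|\tau|<M_n}|\hat L_n(\tau)-\bar L_n(\tau)|\to_p0$.*

*In particular, (1) holds if $M_n$ is bounded or tends to infinity slowly enough.*

PROOF. (i) Let $t>0$. Since $F$ is continuous, there is $\phi\in C[0,1]$ with $\|h-\phi\circ F\|_{L_2(F)}<t$. Let $v$ equal $\phi(p_1+\dots+p_j)$ on $C_j$. Then $\sup|v-\phi\circ F|\to_p0$, because $\max_jp_j\to_p0$. By (5) with $b=(1+\eta_nv)^2$ and the triangle inequality,

$$
H(\bar G,G)\le2H(bF,G)\le2\|s_{\eta_n}-s_0-\eta_nvs_0\|_{L_2(\mu)}\le2\eta_n(t+o_p(1)).
$$

(ii) Put $\hat G=wF$ and $\hat F=w^{-1}G$. The error in one summand is

$$
\log w-\log\frac gf=\log\frac{d\hat G}{dG}=-\log\frac{d\hat F}{dF}.
$$

In view of Lemma 1, we have to bound $D(\hat G,G)$ and $D(\hat F,F)$.

Take $k=k_n$. Since $w_jp_j-q_j=w_j(p_j-1/k)+(\hat q_j-q_j)$, Lemma 2, (4) and (5) give

$$
H^2(\hat G,\bar G)\le\sum_j\frac{(w_jp_j-q_j)^2}{q_j}=O_p(k/n)=O_p(\eta_n^2\delta_n^2). \tag{6}
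$$

Next, (5) with $b=1$ and Lemma 2 give $|q-p|=O_p(\eta_nk^{-1/2})$. Hence the vector $(w_j-1)=k(\hat q-u)$ has norm $O_p(\eta_nk^{1/2})$, and so does $(w_j^{-1}-1)$. Each of $p$, $q$ and $\hat q$ sums to 1, so

$$
\begin{aligned}
\hat G(\mathbb R)-1&=\sum_j(w_j-1)(p_j-1/k)=O_p(\eta_n^2\delta_n),\\
\hat F(\mathbb R)-1&=\sum_j(w_j^{-1}-1)(q_j-\hat q_j)=O_p(\eta_n^2\delta_n),
\end{aligned} \tag{7}
$$

by the Cauchy–Schwarz inequality, Lemma 2 and (4). Finally,

$$
H^2(\hat F,F)=\int w^{-1}\big(\sqrt g-\sqrt{wf}\big)^2d\mu\le(1+o_p(1))H^2(\hat G,G).
$$

Together these bounds yield

$$
D(\hat G,G)+D(\hat F,F)=O_p\big(\eta_n^2(A_n+\delta_n)\big). \tag{8}
$$

The window $|\tau|<M_n$ contains $O(M_n\eta_n^{-2})$ observations, independent of the training samples for large $n$. They form one block with law $F$ and one with law $G$. Condition on the training samples, and apply Lemma 1 to the two blocks with $R=\hat F$ and $R=\hat G$, respectively. Every difference $\hat L_n(\tau)-L_n(\tau)$ is a signed sum of at most four of the resulting partial sums. Since $M_n\delta_n\to0$, (8) proves (1) when $M_nA_n\to_p0$.

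Conversely, suppose (1) holds. By (i) and a subsequence argument, we may assume $M_n\to\infty$. Let $\Lambda$ be the product of $(d\hat G/dG)(X_i)$ over the $N\sim M_n/(2\eta_n^2)$ observations between the local times $\tau_n$ and $M_n/2$. These have law $G$, and $\Lambda\to_p1$ by (1). Writing $E'$ for expectation given the training samples, we get from (3) and (7) that

$$
1-o_p(1)=E'\min(\Lambda^{1/2},1)\le E'\Lambda^{1/2}\le\exp\{o_p(1)-NH^2(\hat G,G)/2\}.
$$

Thus $NH^2(\hat G,G)\to_p0$, and (6) gives $M_nA_n\to_p0$.

(iii) Replace each observation in the window by the index of its cell. Then $F$, $G$ and $L_n$ become $p$, $q$ and $\bar L_n$. The masses in (7) are unchanged, and $H^2(\hat G,G)$ becomes the quantity bounded in (6). So (8) holds without the term $A_n$, and Lemma 1 applies as before. $\square$

The condition in (ii) is not automatic, whatever the value of $\alpha$.

EXAMPLE. Let $e_1,e_2,\dots$ be the Rademacher functions on $(0,1)$, and let $F_\eta$ have density $1+\eta a$, where $a=\frac12\sum_ll^{-2}e_l$. Since $\sup|a|<1$, the map $\eta\mapsto s_\eta$ is continuously differentiable on $(-1,1)$, and Assumption 1 holds. The density of $\bar G$ is $1+\eta_n\bar a$, where $\bar a$ is the cell average of $a$. All densities are at most 2, so

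$$
A_n\ge\frac18\int_0^1(a-\bar a)^2dx.
$$

Choose $l$ with $2k_n\le2^l<4k_n$. At least half of the open dyadic intervals of length $2^{-l}$ lie within a single cell. On such an interval $\bar a$ is constant, and $e_{l+1}$ is orthogonal to the constants and to every other $e_i$. Hence $A_n\ge(l+1)^{-4}/64$.

Now take $M_n=(\log r_n)^4$. Then $M_n\delta_n\to0$, but $M_nA_n$ stays above a positive constant with probability tending to 1. So (1) fails.

The gap in the original argument is its first step. There $L_n$ is replaced by $\bar L_n$ because the discretized score converges in $L_2$, whereas a growing window requires a rate of convergence.

## 4. Adaptive estimators.

The windows allowed by Proposition 1(ii) depend on the unknown family. This does not affect the estimator, because both likelihoods are negligible far from the change. We show this by a tail argument of the kind used by Ibragimov and Has'minskii (1981).

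Let $\pi_n$ be the probability density proportional to $e^{L_n(\tau)}$ on the values of $\tau$ for which $0\le\theta\le1$. Let $\hat\pi_n$ be the probability density proportional to $e^{\hat L_n(\tau)}$ on $|\tau|<M_n$.

PROPOSITION 2. *Let Assumptions 1–3 hold. If $M_n\to\infty$ and $M_n\le\varepsilon n\eta_n^2$, then*

$$
\int(1+|\tau|)\,|\hat\pi_n(\tau)-\pi_n(\tau)|\,d\tau\to_p0.
$$

PROOF. By Proposition 1, $L_n(\tau_n)$ is finite with probability tending to 1. Put $Z(\tau)=\exp\{L_n(\tau)-L_n(\tau_n)\}$, define $\hat Z$ likewise, and set each to zero outside its range.

Condition on the training samples. As $\tau$ moves away from $\tau_n$, both $Z^{1/2}$ and $\hat Z^{1/2}$ are products of independent factors $(dR/dP)^{1/2}(X_i)$ with $X_i\sim P$. To the right, $P=G$ and $R$ is $F$ or $\hat F$. To the left, $P=F$ and $R$ is $G$ or $\hat G$. In all four cases (2), (8) and Proposition 1(i) give

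$$
R(\mathbb R)=1+o_p(\eta_n^2),\qquad H(R,P)\ge(c-o_p(1))\eta_n.
$$

By (3), with probability tending to 1 every factor has conditional mean at most $1-c^2\eta_n^2/4$. The products are then nonnegative supermartingales, so $\sup Z+\sup\hat Z=O_p(1)$. Their conditional means are at most $2\exp(-c^2|\tau-\tau_n|/4)$. Using $Z\le(\sup Z)^{1/2}Z^{1/2}$, the same bound for $\hat Z$, and Markov's inequality, we obtain for each $t>0$

$$
\lim_{M\to\infty}\limsup_n\Pr\Big\{\int_{|\tau|\ge M}(1+|\tau|)(Z+\hat Z)\,d\tau>t\Big\}=0.
$$

For fixed $M$, Proposition 1 gives $\sup_{|\tau|<M}|\hat Z/Z-1|\to_p0$. Hence

$$
\int(1+|\tau|)|\hat Z-Z|\,d\tau\to_p0,\qquad\int(1+|\tau|)Z\,d\tau=O_p(1).
$$

It remains to normalize. Apply Lemma 1 with $(R,P)=(F,G)$ and $t=1/4$ on $[\tau_n,\tau_n+z]$, $z>0$. This gives $\Pr\{\int Z\,d\tau<ze^{-3/2}\}\le32C^2z+o(1)$. Thus $(\int Z\,d\tau)^{-1}=O_p(1)$, which completes the proof. $\square$

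The choice $M_n=\varepsilon n\eta_n^2$ requires no knowledge of $\mathcal F$ or $\eta_n$. Regarding the likelihoods as functions of $\theta$, put

$$
\hat\theta_n=\frac{\int_{\theta_0-\varepsilon}^{\theta_0+\varepsilon}\theta e^{\hat L_n}\,d\theta}{\int_{\theta_0-\varepsilon}^{\theta_0+\varepsilon}e^{\hat L_n}\,d\theta},
\qquad
\tilde\theta_n=\frac{\int_0^1\theta e^{L_n}\,d\theta}{\int_0^1e^{L_n}\,d\theta}.
$$

Under Assumptions 1–3 alone, Proposition 2 gives

$$
n\eta_n^2(\hat\theta_n-\tilde\theta_n)\to_p0.
$$

Here $\tilde\theta_n$ is the Pitman estimator for known distributions, which Ritov (1990), Section 3, identifies as efficient for quadratic loss.

For a bounded loss $\rho$ and any scale factors $\gamma_n$, his estimators minimize $\int\rho(\gamma_n(\tau-d))\pi_n(\tau)\,d\tau$ and its analogue with $\hat\pi_n$. By Proposition 2 these criteria differ by $o_p(1)$, uniformly in $d$. The adaptive estimator therefore minimizes the criterion for known distributions up to $o_p(1)$.

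Two details of the construction remain. First, we took the leftmost cell to extend to $-\infty$, as in Ritov's Assumption 6. His defining formula, read literally, removes from it the half-line $S$ ending at the minimum of the first training sample, and sets $w=1$ there. We have

$$
F(S)=O_p(n^{-1}),\qquad G(S)\le2\bar G(S)+2H^2(\bar G,G)=O_p(n^{-1}+\eta_n^2A_n).
$$

On the rest of $C_1$, the value of $w$ changes by $k_n\mathbb F_{n1}(S)=O_p(k_nG(S))=o_p(1)$. So $\hat F$ and $\hat G$ move by $O_p(F(S)+G(S))$ in the $L_1$ distance, which dominates $H^2$. Thus (8) remains valid, and with it the sufficiency in Proposition 1(ii) and Proposition 2. In the Example $G(S)\le2F(S)$, so the orders in (6) and (7) are unchanged and (1) fails under this reading too.

Second, if $F_0$ has atoms, it is enough to break ties at random. Take a probability measure $\nu$ equivalent to $\mu$, and replace $X_i$ by $X_i+\nu(-\infty,X_i)+V_i\nu\{X_i\}$, with independent uniform $V_i$ on $(0,1)$. The new observations have continuous distributions and the same likelihood ratios. Their ranks, which determine $\hat L_n$, are the old ranks with ties broken at random.

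We close with uniformity. Differentiability was used only to obtain (2) and Proposition 1(i). The other arguments allow both $F$ and $G$ to vary with $n$, and so they prove the following counterpart of Ritov's Proposition 2.

PROPOSITION 3. *Propositions 1 and 2 remain true if Assumption 1 is replaced by the requirement that $(F,G)$ run through a sequence of pairs with $F$ continuous, satisfying (2) for fixed $c,C>0$, and such that $A_n\to_p0$.*

## REFERENCES

- BEN HARIZ, S., WYLIE, J. J. and ZHANG, Q. (2007). Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. *Ann. Statist.* **35** 1802–1826.
- BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.
- CARLSTEIN, E. (1988). Nonparametric change-point estimation. *Ann. Statist.* **16** 188–197.
- DÜMBGEN, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. *Ann. Statist.* **19** 1471–1495.
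- EVANS, C. and G'SELL, M. (2020). Sequential changepoint detection in classification data under label shift. arXiv:2009.08592.
- HORE, R. and RAMDAS, A. (2026). Conformal changepoint localization. arXiv:2602.06267.
- IBRAGIMOV, I. A. and HAS'MINSKII, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.
- LE CAM, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.
- OOSTERHOFF, J. and VAN ZWET, W. R. (1979). A note on contiguity and Hellinger distance. In *Contributions to Statistics* (J. Jurečková, ed.) 157–166. Reidel, Dordrecht.
- RITOV, Y. (1990). Asymptotic efficient estimation of the change point with unknown distributions. *Ann. Statist.* **18** 1829–1839.
- SCHICK, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14** 1139–1151.
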